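# On the Minimax Rate of Rectangular Stochastic Bilinear Games and the Limits of Restarted Iteration Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

On square nonsingular bilinear games, the same-sample Stochastic ExtraGradient (SEG) method with restarted averaging forgets its initialization exponentially fast. We show that no algorithm has such a guarantee, in terms of the nonzero singular values and the noise moments, once the coupling matrix may be rectangular. Suppose the mean coupling has nonzero singular values at least $\mu$, and the random coupling has variance at most $\sigma^2$ and $p$-th moment at most $L^p$, where $p\in[4,\infty]$ and $L\ge\max(\sigma,4\mu)$. Suppose also that at some equilibrium within distance $R$ of the start, the noise has variance at most $\sigma_g^2$ and is independent of the coupling. For $K$ samples with $K^{1-2/p}\ge L^2/\sigma^2$, the minimax squared distance to the equilibrium set, over all dimensions, is

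$$\min\Big\{R^2,\ \frac{\sigma_g^2}{\mu^2K}+\frac{L^2R^2}{\mu^2K^{2-2/p}}+\frac{\sigma^4R^2}{\mu^4K^2}\Big\}$$

up to numerical constants. Under interpolation ($\sigma_g=0$) the rate is thus $K^{-3/2}$ with four moments and $K^{-2}$ with bounded couplings. SEG attains it with a single restart at which the step size drops. In contrast, the worst-case error under interpolation is $\Omega(1/K)$ for SEG with any one step size $\eta\le1/L$ and any prescheduled averaging and restarting. In high dimension, the same holds for every algorithm that evaluates each sample only once.

## 1 INTRODUCTION

Bilinear games are the basic test of algorithms for minimax optimization. Without noise, their shape is irrelevant. The null space of the coupling matrix plays no part in the dynamics, and restarted averaging converges linearly at a rate set by the nonzero singular values (Applegate et al., 2023). This paper asks whether shape remains irrelevant when the coupling is sampled.

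We consider the problem

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathbb E_\xi\big[x^\top B_\xi y+x^\top c_\xi+d_\xi^\top y\big].\tag{1}$$

Write $z=(x,y)$, and let $F_\xi=(\nabla_x,-\nabla_y)$ of the sampled payoff be its vector field. The same-sample version (Gidel et al., 2019; Mishchenko et al., 2020) of the extragradient method (Korpelevich, 1976) is

$$z_t=z_{t-1}-\eta F_{\xi_t}\big(z_{t-1}-\eta F_{\xi_t}(z_{t-1})\big).\tag{2}$$

Li et al. (2022) analyzed (2) with a constant step size, averaging and scheduled restarts. For square nonsingular $B=\mathbb EB_\xi$ they obtained the statistical rate $\sigma_g^2/(\mu^2K)$, exponential forgetting of the initialization, and linear convergence under interpolation. Their assumptions admit rectangular matrices, and they suggest treating these by restricting to the subspace where $B$ is nonsingular.

That restriction works if every $B_\xi$ annihilates the null spaces of $B$. Otherwise the noise level varies along the equilibrium set. An algorithm must then search for a quiet equilibrium, and the mean field gives it no guidance. We determine the cost of this search.

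**Main contributions.** Under the assumptions of §2, we prove the following.

(i) We give a three-term lower bound for all algorithms, even those that see the sampled matrices in full [Theorem 3.1]. Under interpolation and the moment assumptions of Li et al., $2\times1$ games already force a worst-case error of order $K^{-3/2}$. A high-dimensional construction gives the term $\sigma^4R^2/(\mu^4K^2)$.

(ii) Two epochs of averaged SEG with different step sizes match the lower bound when $K^{1-2/p}\ge L^2/\sigma^2$ [Theorem 3.2]. There is no logarithmic or dimensional loss.

(iii) With a single step size $\eta\le1/L$, no prescheduled averaging or restarting improves on order $1/K$ [Theorem 3.3].

(iv) In high dimension, no algorithm that evaluates each sample once improves on order $1/K$, even on games where (2) converges linearly [Theorem 3.4]. This is an exponential separation between the same-sample and independent-sample oracles.

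These are worst-case statements, and the hard games depend on $K$.

### 1.1 Related Work

**Stochastic bilinear games.** The closest work is Li et al. (2022). Our upper bound starts from their one-step identity and from the telescoping argument of Polyak and Juditsky (1992), which they also use. Du et al. (2022) obtain accelerated rates under bounded variance. Hsieh et al. (2020) prove an $O(1/K)$ rate for possibly singular affine problems and note geometric convergence under interpolation. Their noise condition is imposed at *every* equilibrium, so interpolation there means that the noise vanishes on the whole equilibrium set.

**Unbounded noise and multiple solutions.** Neu and Okolo (2024) and Yoon and Loizou (2026) allow the noise to grow with the distance to one point. Their gap bounds are at best of order $K^{-1/2}$, which corresponds to $1/K$ on our squared scale. Ji et al. (2026) treat nonunique solutions by controlling the variance through $\langle F(z)-F(z^*),z-z^*\rangle$. This quantity vanishes on bilinear games, so there their condition reduces to bounded variance. Wang and Bertsekas (2014) study the stability of stochastic iterations for singular linear systems. We know of no earlier uniform rate faster than $1/K$ for our class, and no earlier polynomial lower bound for it under interpolation with $\mu$ fixed.

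**Same-sample and independent-sample oracles.** Yoon and Loizou (2026) exhibit problems on which the two versions of SEG behave differently. Theorem 3.4 instead concerns all algorithms. In nonconvex minimization, the effect of sample reuse on complexity is studied by Arjevani et al. (2023).

**Lower-bound techniques.** Lower bounds under interpolation are known for convex minimization (Woodworth and Srebro, 2021; Varre and Flammarion, 2022). Our $2\times1$ example adapts the rare-event argument from mean estimation (see Devroye et al., 2016). Mou et al. (2020) use large ambient dimension in lower bounds for sampled linear equations. Our high-dimensional example borrows the creation operators on Fock space and the joint eigenvectors of their adjoints (see Davidson and Pitts, 1999).

**Organization.** §2 fixes the model, §3 states the results, and §4 lists open questions. Appendix A compares rates, and Appendix B contains all proofs.

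**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\|v\|_A^2=v^\top Av$. The letters $c,C$ in bounds denote positive numerical constants, independent of all parameters including $p$.

## 2 SETUP FOR MAIN RESULTS

Let $z^*=(x^*,y^*)$ be an equilibrium of (1), unknown to the algorithm. Then

$$F_\xi(z)=S_\xi(z-z^*)+g_\xi,\qquad S_\xi=\begin{bmatrix}0&B_\xi\\-B_\xi^\top&0\end{bmatrix},\qquad \mathbb Eg_\xi=0 .$$

Define

$$S=\mathbb ES_\xi,\qquad D_\xi=S_\xi^\top S_\xi=-S_\xi^2,\qquad D=\mathbb ED_\xi,\qquad N=\mathbb E(S_\xi-S)^\top(S_\xi-S)=D+S^2 .$$

The equilibrium set is $z^*+\ker S$, and $\operatorname{dist}(z)$ denotes the distance from $z$ to this set.

**Assumption 2.1 (Coupling).** The nonzero singular values of $B$ are at least $\mu$, and $N\preceq\sigma^2I$. For a given $p\in[4,\infty]$ we have $\mathbb ED_\xi^{p/2}\preceq L^pI$. For $p=\infty$ this means $\|B_\xi\|\le L$ almost surely.

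**Assumption 2.2 (Intercept and initialization).** The vector $g_\xi$ is independent of $B_\xi$, and $\mathbb E\|g_\xi\|^2\le\sigma_g^2$. The initial point is $z_0=0$, and $\|z^*\|\le R$.

Throughout, $0<\sigma\le L$ and $0<4\mu\le L$. The bound $\sigma\le L$ costs nothing, since $N\preceq D\preceq L^2I$ by Jensen's inequality. *Interpolation* means $\sigma_g=0$.

The case $p=4$ is the moment assumption of Li et al. Their constant $\sigma_{B,2}$ gives ours through $L^4=\|D\|^2+\sigma_{B,2}^2$, and conversely one may take $\sigma_{B,2}=L^2$. They also require $D\succ0$. Our upper bound does not need this, and all our hard games satisfy it.

Define the minimax risk

$$\mathcal R_K=\inf_{\hat z}\ \sup\ \mathbb E\operatorname{dist}(\hat z)^2 .$$

The infimum is over all randomized estimators that know the parameters above and observe $K$ independent affine maps $F_{\xi_1},\dots,F_{\xi_K}$ in full. The supremum is over all $n,m$ and all games satisfying both assumptions.

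## 3 LIMITS OF AVERAGING AND RESTARTING

We begin with the bound that no algorithm can beat. It is proved in §B.1.

**Theorem 3.1 (Lower Bound).** For every $K\ge1$,

$$\mathcal R_K\ge c\min\Big\{R^2,\ \frac{\sigma_g^2}{\mu^2K}+\frac{R^2}{\mu^2}\min\Big(\frac{\sigma^2}{K},\frac{L^2}{K^{2-2/p}}\Big)+\frac{\sigma^4R^2}{\mu^4K^2}\Big\}.$$

Without the last summand, the bound holds already for $n\le2$ and $m=1$, even when the law of $B_\xi$ is known.

The middle term comes from a coupling entry too rare to be observed. The last term is the product of two errors. The samples leave a residual of size $\sigma R/\sqrt K$ in one block of variables. A second block can cancel this residual, but its coefficient is known only to relative accuracy $\sigma/(\mu\sqrt K)$.

For the matching algorithm, observe that the mean drift of (2) is $S+\eta D$, and that $D$ contains the noise covariance $N$. A large step therefore moves the iterate toward quiet equilibria. The same term also biases the average away from the equilibrium set. We first use a large step to reduce the noise, and then a small step to remove the bias.

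> **Algorithm 1: Averaged SEG with One Restart**
>
> 1. Set $T=\lfloor K/2\rfloor$ and $\lambda=2L^2T^{2/p-1}+\sigma^4/(\mu^2T)$.
> 2. Run (2) from $0$ for $T$ steps with $\eta_1=(\lambda T)^{-1/2}$. Let $w$ be the average of the iterates $z_0,\dots,z_{T-1}$.
> 3. Run (2) from $w$ for $T$ steps with fresh samples and $\eta_2=((\lambda+\sigma^2)T)^{-1/2}$. Output the corresponding average $\hat z$.

**Theorem 3.2 (One Restart Is Optimal).** Let Assumptions 2.1 and 2.2 hold. If $K\ge2$ and $\lambda\le\mu^2T$, Algorithm 1 satisfies

$$\mathbb E\operatorname{dist}(\hat z)^2\le C\,\Psi_K,\qquad \Psi_K:=\frac{\sigma_g^2}{\mu^2K}+\frac{L^2R^2}{\mu^2K^{2-2/p}}+\frac{\sigma^4R^2}{\mu^4K^2}.$$

Otherwise the initial point satisfies this bound. Consequently, whenever $K^{1-2/p}\ge L^2/\sigma^2$,

$$c\min\{R^2,\Psi_K\}\le\mathcal R_K\le C\min\{R^2,\Psi_K\}.$$

The proof is in §B.2. If $\sigma=L$, the condition on $K$ always holds. In that case put $\kappa=L/\mu$. Under interpolation, the number of samples needed for error $\varepsilon R^2$, with $\varepsilon$ below a numerical constant, is

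$$\Theta\big(\kappa^{4/3}\varepsilon^{-2/3}+\kappa^2\varepsilon^{-1/2}\big)\quad(p=4),\qquad\qquad\Theta\big(\kappa^2\varepsilon^{-1/2}\big)\quad(p=\infty).$$

We next show that the change of step size is needed. A *constant-step scheme* starts at $w_0=z_0=0$. It obtains $z_t$ by one step of (2) from $w_{t-1}$, and lets $w_t$ be a convex combination of $z_0,\dots,z_t$. Its output is $w_K$. The step size and weights are fixed in advance, and may depend on $K$ and on the parameters of §2. This includes the algorithm of Li et al. with a fixed step size and any restart schedule.

**Theorem 3.3 (Constant Step Size).** Let $K\ge\sigma^2/\mu^2$. For every constant-step scheme with $0<\eta\le1/L$, there is a $2\times1$ game satisfying Assumptions 2.1 and 2.2 with $p=\infty$ and $\sigma_g=0$ on which

$$\mathbb E\operatorname{dist}(w_K)^2\ge c\,\frac{\sigma^2R^2}{\mu^2K}.$$

The proof is in §B.3. Small steps fail because of variance, and large steps fail because of bias.

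Finally, we show that reusing the sample is needed. A *single-evaluation algorithm* chooses $K$ points adaptively, possibly at random, and at each one receives the value of $F_\xi$ for a fresh $\xi$. Independent-sample SEG is an example, with any step sizes and minibatches.

**Theorem 3.4 (Independent Samples).** For every $K\ge1$ and every single-evaluation algorithm, there is a game of sufficiently large dimension, satisfying Assumptions 2.1 and 2.2 with $p=\infty$ and $\sigma_g=0$, on which

$$\mathbb E\operatorname{dist}(\hat z)^2\ge cR^2\min\Big\{1,\frac{\sigma^2}{\mu^2K}\Big\}.$$

On the same game, the last iterate of (2) with $\eta=1/(\sqrt2L)$ satisfies

$$\mathbb E\|z_K-z^*\|^2\le R^2\exp\big(-cK\min(\mu,\sigma)^2/L^2\big).$$

The proof is in §B.4.

## 4 CONCLUSIONS

With a random coupling matrix, one extra row changes the worst-case rate under interpolation from exponential to polynomial. Restarted averaging is still optimal in the range of Theorem 3.2, provided that the step size changes and each sample is used twice.

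Three questions remain. We have not determined $\mathcal R_K$ in general when $K^{1-2/p}<L^2/\sigma^2$. Our construction for the term $\sigma^4R^2/(\mu^4K^2)$ has dimension $K^{O(\log K)}$, and we do not know whether polynomial dimension suffices. Algorithm 1 uses $\mu,\sigma,L$ and $p$, and it would be useful to adapt to them.

## A COMPARISON WITH EXISTING WORK

The table gives the worst-case squared distance under interpolation as $K\to\infty$, with $\mu,\sigma,L,R$ fixed.

| Games | Algorithms | Rate | Source |
|---|---|---|---|
| Square, nonsingular | Restarted averaged SEG | $e^{-\Omega(K)}$ | Li et al. (2022) |
| Any shape | Constant-step schemes, $\eta\le1/L$ | $\Omega(K^{-1})$ | Theorem 3.3 |
| Any shape | Single-evaluation algorithms | $\Omega(K^{-1})$ | Theorem 3.4 |
| Any shape, $p=4$ | Best possible | $\Theta(K^{-3/2})$ | Theorems 3.1, 3.2 |
| Any shape, $p=\infty$ | Best possible | $\Theta(K^{-2})$ | Theorems 3.1, 3.2 |

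Our results do not contradict the theorems of Li et al. Their averaging and restarting bounds on the distance assume $n=m$. Their last-iterate theorem allows rectangular games and gives linear convergence under interpolation, but at a rate that depends on $\lambda_{\min}(D)$. For square nonsingular games, $\lambda_{\min}(D)\ge\mu^2$. For rectangular games it can be arbitrarily small, and our theorems describe what can be guaranteed without controlling it.

## B TECHNICAL ANALYSIS IN §3

Throughout, let

$$b=\frac\sigma4,\qquad q=\frac1{2K},\qquad\Delta=\frac1{4\sqrt K},$$

and let $\chi$ denote a Bernoulli$(q)$ variable. For $\theta\in\{-1,0,1\}$, let $P_\theta$ be the law of $K$ independent signs with mean $\theta\Delta$. The next two lemmas are proved in §B.5.

**Lemma B.1.** For every $E\subseteq\{\pm1\}^K$,

$$\sum_{s\in E}\min\{P_1(s),P_{-1}(s)\}\ge P_0(E)-\tfrac12 .$$

**Lemma B.2.** For every $K\ge1$ there are a dimension $m=(2K)^{O(\log 2K)}$, a unit vector $\omega\in\mathbb R^m$, and a finitely supported random $m\times m$ matrix $A_\xi$ with mean $A$, such that:

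1. $\|A_\xi\|\le2$ and $\|A_\xi-A\|\le2$. The mean is symmetric, with $0\prec A\preceq I/(2\sqrt K)$.
2. With probability at least $1/4$, independent copies $A_1,\dots,A_K$ admit a vector $\delta$ with
$$A_i^\top\delta=0\ \text{ for all }i,\qquad\langle\delta,\omega\rangle=1,\qquad\|A^{-1}\delta\|^2\le10K.$$

### B.1 Analysis of Theorem 3.1

It suffices to prove the bound for each of the three summands separately, capped at $R^2$.

**Step 1: intercept noise.** This step is the standard two-point argument. Assume $\sigma_g>0$. Take $n=m=1$, $B_\xi=\mu$, $g_\xi=(0,\mathcal N(0,\sigma_g^2))$ and $z^*=(\pm r,0)$, where $r=\min\{R,\sigma_g/(2\mu\sqrt K)\}$.

The two laws of the data have Kullback–Leibler divergence $2K\mu^2r^2/\sigma_g^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The squared distances from any point to the two equilibria sum to at least $2r^2$. Hence the average risk is at least $r^2/2$.

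**Step 2: a rare entry.** Take $n=2$, $m=1$, $g_\xi=0$, and

$$B_\xi=(\mu,\ a\chi)^\top,\qquad z^*=(0,\pm R,0),\qquad a=\min\Big\{\frac{L}{2q^{1/p}},\ \frac{\sigma}{\sqrt q},\ \frac\mu q\Big\}.$$

The $L^p$ norm of $\|B_\xi\|$ is at most $\mu+aq^{1/p}\le L$. Also $N\preceq a^2qI\preceq\sigma^2I$ and $\|B\|\ge\mu$. So both games are admissible.

With probability at least $1-Kq=1/2$, every sample has $\chi=0$, and the data are then identical in the two games. The equilibrium sets are the parallel lines

$$\{y=0,\ \ \mu x_1+aq(x_2\mp R)=0\}.$$

Their separation is $2aqR/\sqrt{\mu^2+a^2q^2}\ge\sqrt2\,aqR/\mu$. The squared distances from any point to the two lines therefore sum to at least $a^2q^2R^2/\mu^2$. The average risk is at least

$$\frac{a^2q^2R^2}{4\mu^2}\ge c\,\frac{R^2}{\mu^2}\min\Big\{\frac{L^2}{K^{2-2/p}},\ \frac{\sigma^2}K,\ \mu^2\Big\}.$$

**Step 3: the product of two errors.** Suppose first that $K\ge\sigma^2/\mu^2$. Take $A_\xi$ and $\omega$ from Lemma B.2. For $\theta=\pm1$ and an orthogonal matrix $O$, define

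$$B_\xi=\begin{bmatrix}(2\mu+bs_\xi)I_m\\ \tfrac b2\,OA_\xi\end{bmatrix},\qquad x^*=(0,\ RO\omega),\qquad y^*=0,\qquad g_\xi=0,$$

where $s_\xi$ is a sign of mean $\theta\Delta$, independent of $A_\xi$.

We have $\|B_\xi\|\le2\mu+2b\le L$ and $\|B_\xi-B\|\le3b\le\sigma$. Put $a_\theta=2\mu+\theta b\Delta\in[\mu,3\mu]$. Then

$$\mu^2I\preceq B^\top B=a_\theta^2I+\tfrac{b^2}4A^2\preceq10\mu^2I,$$

so these games are admissible. They also have $D\succ0$: if $B_\xi^\top x=0$ almost surely, varying $s_\xi$ gives $x_1=0$, and taking the mean then gives $x_2=0$.

Write the estimator's output as $(\hat x_1,\hat x_2,\hat y)$. Since $\operatorname{dist}(\hat z)\ge\|B^\top(\hat x-x^*)\|/\|B\|$,

$$\operatorname{dist}(\hat z)^2\ge\frac{\|a_\theta\hat x_1+\rho\|^2}{10\mu^2},\qquad\rho:=\tfrac b2A(O^\top\hat x_2-R\omega).\tag{3}$$

Draw $O$ from Haar measure. The sampled intercept is $F_\xi(0)=(0,\tfrac b2RA_\xi^\top\omega)$, so the data depend on $O$ only through the products $OA_i$. Fix the sign string $s$, the estimator's random seed, and matrices $A_1,\dots,A_K$ for which the vector $\delta$ of Lemma B.2 exists.

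Let $J=I-2\delta\delta^\top/\|\delta\|^2$. Since $JA_i=A_i$, the matrices $O$ and $OJ$ produce the same data and the same output. For these two matrices, $\langle A^{-1}\delta,\rho\rangle$ takes the values

$$\tfrac b2\big(\langle O\delta,\hat x_2\rangle-R\big)\qquad\text{and}\qquad\tfrac b2\big(-\langle O\delta,\hat x_2\rangle-R\big).$$

The mean of their squares is at least $b^2R^2/4$. As $OJ$ is also Haar distributed, Cauchy–Schwarz gives $\mathbb E_O\|\rho\|^2\ge b^2R^2/(40K)$. Averaging over the $A_i$ and the seed yields

$$\mathbb E\big[\|\rho\|^2\mid s\big]\ge\frac{b^2R^2}{160K}\qquad\text{for every }s.\tag{4}$$

Given $s$, the law of $(\hat x_1,\rho)$ does not depend on $\theta$. Apply Cauchy–Schwarz to the identity

$$a_1(a_{-1}\hat x_1+\rho)-a_{-1}(a_1\hat x_1+\rho)=2b\Delta\rho$$

to get

$$\sum_{\theta=\pm1}\|a_\theta\hat x_1+\rho\|^2\ge\frac{4b^2\Delta^2\|\rho\|^2}{18\mu^2}=\frac{b^2\|\rho\|^2}{72\mu^2K}.\tag{5}$$

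Combining (3)–(5) with Lemma B.1 for $E=\{\pm1\}^K$,

$$\sum_{\theta=\pm1}\mathbb E_\theta\operatorname{dist}(\hat z)^2\ge\frac12\cdot\frac1{10\mu^2}\cdot\frac{b^2}{72\mu^2K}\cdot\frac{b^2R^2}{160K}.$$

Hence some fixed pair $(\theta,O)$ has risk at least $c\sigma^4R^2/(\mu^4K^2)$.

If $K<\sigma^2/\mu^2$, put $K'=\lceil\sigma^2/\mu^2\rceil\le2\sigma^2/\mu^2$. An estimator may ignore samples, so $\mathcal R_K\ge\mathcal R_{K'}\ge cR^2$. ∎

### B.2 Analysis of Theorem 3.2

Both epochs are handled by one lemma, which allows any equilibrium as the reference point.

**Lemma B.3 (One epoch).** Let $\lambda\ge2L^2T^{2/p-1}$, $0<\eta\le(\lambda T)^{-1/2}$ and $H=D+\lambda I$. Run (2) from any fixed point $z_0$, and let $\bar z=\frac1T\sum_{t<T}z_t$. For any equilibrium $z^\circ$, put

$$W=\frac{\|z_0-z^\circ\|^2}{\eta^2T}+\|z^\circ-z^*\|_H^2+\sigma_g^2 .$$

Then

$$\mathbb E\|\bar z-z^*\|_H^2\le48W,\qquad\mu^2\,\mathbb E\operatorname{dist}(\bar z)^2\le400\Big(\frac1T+\eta^2\sigma^2\Big)W .$$

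*Proof.* **Moments.** Put $\eta_1=(\lambda T)^{-1/2}$, so that $2\eta_1^2L^2\le T^{-2/p}\le1$. We claim that

$$\eta^2D\preceq\tfrac12I,\qquad\eta^2\,\mathbb ED_\xi^2\preceq\tfrac12D+\tfrac\lambda4I.\tag{6}$$

The first bound follows from $D\preceq L^2I$. For $p=\infty$, the second follows from $\eta^2D_\xi\preceq I/2$. For $4\le p<\infty$, every $u\ge0$ satisfies $u^2\le u/2+(2u)^{p/2}/4$, as one sees by separating $u\le1/2$ from $u>1/2$. Apply this to the eigenvalues of $\eta_1^2D_\xi$ and take expectations:

$$\eta_1^4\,\mathbb ED_\xi^2\preceq\tfrac12\eta_1^2D+\tfrac1{4T}I .$$

Dividing by $\eta_1^2$ and using $\eta\le\eta_1$ proves (6).

**One step.** The update is $z^+=z-\eta G$, where $G=(I-\eta S_\xi)F_\xi(z)$. Put $e=z-z^*$. We have $(I-\eta S_\xi)^\top(I-\eta S_\xi)=I+\eta^2D_\xi$. Together with the independence of $g_\xi$ and (6), this gives

$$\mathbb EG=(S+\eta D)e,\qquad\mathbb E\|G\|^2\le\tfrac32\|e\|_D^2+\tfrac\lambda4\|e\|^2+\tfrac32\sigma_g^2.\tag{7}$$

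Write $e=u+f$, with $u=z-z^\circ$ and $f=z^\circ-z^*\in\ker S$. Then $\langle u,Se\rangle=\langle u,Su\rangle=0$, and

$$-2\langle u,De\rangle=-2\|e\|_D^2+2\langle f,De\rangle\le-\tfrac74\|e\|_D^2+4\|f\|_D^2 .$$

Therefore

$$\begin{aligned}\mathbb E\|u^+\|^2&\le\|u\|^2+\eta^2\Big(-\tfrac14\|e\|_H^2+\tfrac\lambda2\|e\|^2+4\|f\|_D^2+\tfrac32\sigma_g^2\Big)\\&\le\Big(1+\frac1T\Big)\|u\|^2-\frac{\eta^2}4\|e\|_H^2+4\eta^2\big(\|f\|_H^2+\sigma_g^2\big).\end{aligned}$$

The second line uses $\|e\|^2\le2\|u\|^2+2\|f\|^2$ and $\eta^2\lambda\le1/T$. Unroll this recursion, noting that $1\le(1+1/T)^j\le3$ for $0\le j\le T$:

$$\mathbb E\|u_T\|^2+\frac{\eta^2}4\sum_{t<T}\mathbb E\|e_t\|_H^2\le12\eta^2TW.\tag{8}$$

The first claim of the lemma follows by convexity.

**Averaging.** Let $\bar e=\bar z-z^*$, and let $G_t$ be the direction used at $z_t$. Summing the updates gives

$$(S+\eta D)\bar e=\frac{u_0-u_T}{\eta T}-\frac1T\sum_{t<T}\big(G_t-(S+\eta D)e_t\big).$$

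By (8), the first term has second moment at most $26W/T$. The second is an average of martingale differences, with second moment at most $74W/T$ by (7) and (8). So $\mathbb E\|(S+\eta D)\bar e\|^2\le200W/T$.

Now $S+\eta D=(I-\eta S)S+\eta N$, and $\|(I-\eta S)v\|\ge\|v\|$ for every $v$ because $S$ is skew-symmetric. Also $N^2\preceq\sigma^2N\preceq\sigma^2H$. Hence

$$\mu^2\operatorname{dist}(\bar z)^2\le\|S\bar e\|^2\le2\|(S+\eta D)\bar e\|^2+2\eta^2\sigma^2\|\bar e\|_H^2 .$$

Taking expectations proves the second claim. ∎

*Proof of Theorem 3.2.* Let $K\ge2$ and put $V=\lambda R^2+\sigma_g^2$, so that $V/(\mu^2T)\le C\Psi_K$. Suppose $\lambda\le\mu^2T$.

In the first epoch take $z^\circ=z^*$. Then $W\le V$, and Lemma B.3 gives

$$\mathbb E\|w-z^*\|_H^2\le48V,\qquad\mathbb E\operatorname{dist}(w)^2\le\frac{400(\lambda+\sigma^2)V}{\lambda\mu^2T}.\tag{9}$$

In the second epoch, condition on $w$ and let $z^\circ$ be the equilibrium nearest to $w$. Since $z^\circ-z^*\in\ker S$,

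$$\|z^\circ-z^*\|_H^2=\|z^\circ-z^*\|^2_{N+\lambda I}\le2\|w-z^*\|_H^2+2(\lambda+\sigma^2)\operatorname{dist}(w)^2 .$$

Because $1/(\eta_2^2T)=\lambda+\sigma^2$, the value $W_2$ of $W$ for this epoch satisfies, by (9),

$$\mathbb EW_2\le97V+1200V\,\frac{(\lambda+\sigma^2)^2}{\lambda\mu^2T}.$$

The fraction is at most $2\lambda/(\mu^2T)+2\sigma^4/(\lambda\mu^2T)\le4$, so $\mathbb EW_2\le CV$. Since $\eta_2^2\sigma^2\le1/T$, Lemma B.3 gives

$$\mathbb E\operatorname{dist}(\hat z)^2\le\frac{800\,\mathbb EW_2}{\mu^2T}\le C\Psi_K .$$

If $\lambda>\mu^2T$ or $K=1$, then $R^2\le C\Psi_K$. The initial point always has squared distance at most $R^2$. Thus $\mathcal R_K\le C\min\{R^2,\Psi_K\}$ for all $K$. Theorem 3.1 gives the reverse inequality when $K^{1-2/p}\ge L^2/\sigma^2$. ∎

### B.3 Analysis of Theorem 3.3

We use games with $g_\xi=0$ and

$$B_\xi=(\mu+bs_\xi,\ \gamma)^\top,\qquad0<\gamma\le2\mu,$$

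where $s_\xi$ is a random sign. They satisfy $\|B_\xi\|\le3\mu+b\le L$ and $N\preceq b^2I$.

A step of (2) multiplies the error $z-z^*$ by $Q_\xi=I-\eta S_\xi-\eta^2D_\xi$. This matrix is nonexpansive, since $Q_\xi^\top Q_\xi=I-\eta^2D_\xi+\eta^4D_\xi^2\preceq I$. Put $Q=\mathbb EQ_\xi$, $e_0=-z^*$ and $\hat e=w_K-z^*$. Induction on $t$ gives

$$\|\hat e\|\le\|e_0\|,\qquad\mathbb E\hat e\in\operatorname{conv}\{Q^je_0:0\le j\le K\}.\tag{10}$$

**Case 1: $K\eta^2b^2\le1/64$.** Take $\gamma=\mu$ and $e_0=R(1,-1,0)/\sqrt2$. With fair signs, $Se_0=0$, so

$$\|(I-Q)e_0\|=\eta^2\|Ne_0\|\le\eta^2b^2R .$$

Since $\|Q\|\le1$, (10) gives $\|\mathbb E_0\hat e-e_0\|\le R/64$, and then

$$\mathbb E_0\|\hat e-e_0\|^2\le2\langle e_0-\mathbb E_0\hat e,\ e_0\rangle\le R^2/32 .$$

By Markov's inequality, the set $E$ of sign strings with $\|\hat e-e_0\|^2\le R^2/8$ has $P_0(E)\ge3/4$. On $E$, the first coordinate of $\hat e$ satisfies $\hat e_1\ge R/\sqrt8$.

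Now give the signs mean $\theta\Delta$ with $\theta=\pm1$, keeping $z^*$ fixed. The output is the same function of the signs as before. The mean coupling becomes $B_\theta=(\mu+\theta b\Delta,\mu)^\top$, and $\mu^2\le\|B_\theta\|^2\le5\mu^2$, so both games are admissible.

The two residuals $B_\theta^\top(\hat e_1,\hat e_2)$ differ by $2b\Delta\hat e_1$. On $E$ their squares therefore sum to at least $b^2\Delta^2R^2/4$. By Lemma B.1,

$$\sum_{\theta=\pm1}\mathbb E_\theta\operatorname{dist}(w_K)^2\ge\frac14\cdot\frac{b^2\Delta^2R^2}{20\mu^2}\ge c\,\frac{\sigma^2R^2}{\mu^2K}.$$

**Case 2: $K\eta^2b^2>1/64$.** Use fair signs, so that $B=(\mu,\gamma)^\top$. We choose $\gamma$ so that $Q$ has a slowly decaying eigenvector outside $\ker S$. Put

$$\nu=\frac1{128\eta^2K}<\frac{b^2}2,\qquad M=\mu^2+\gamma^2+b^2,\qquad h=\frac{\eta^2(M-\nu)}{1+\eta^2(M-\nu)} .$$

For $\gamma\in[0,2\mu]$ we have $\eta^2M\le1$ and $M-\nu\ge b^2/2$. Hence $\eta^2b^2/4\le h\le\min\{1/2,\eta^2M\}$. Choose $\gamma$ to solve

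$$\gamma^2=\nu\Big(\frac{\mu^2}{b^2-\nu}+h\Big).\tag{11}$$

The right side is continuous in $\gamma$ and positive. It is at most $\mu^2+M/(128K)<4\mu^2$, because $b^2/K\le\mu^2$. So a solution $\gamma\in(0,2\mu)$ exists.

Define $v=(x,y)$ by

$$x=\Big(-\frac{\mu}{b^2-\nu},\ \frac\gamma\nu\Big),\qquad y=\eta(1-h).$$

Equation (11) says that $B^\top x=h$. The diagonal blocks of $D$ are $BB^\top+\operatorname{diag}(b^2,0)$ and $M$. Thus the two blocks of $(S+\eta D)v$ are

$$B(y+\eta h)+\eta(b^2x_1,0)=\eta(\mu+b^2x_1,\ \gamma)=\eta\nu x,\qquad -h+\eta My=\eta\nu y .$$

It follows that $Qv=(1-\frac1{128K})v$.

Let $\ell$ be the distance from $v$ to $\ker S$. The bounds on $h$ give

$$\ell^2=y^2+\frac{h^2}{\|B\|^2}\ge\frac{\eta^2}4+\frac{h\eta^2b^2}{20\mu^2}=\frac{\eta^2b^2}{20\mu^2}\Big(\frac{5\mu^2}{b^2}+h\Big).$$

From (11) and $b^2-\nu\ge\max\{\nu,b^2/2\}$ we get $\nu\|x\|^2\le4\mu^2/b^2+h$. Therefore $\ell^2\ge b^2\|x\|^2/(2560\mu^2K)$. Since also $\ell^2\ge y^2$ and $b^2\le\mu^2K$,

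$$\ell^2\ge\frac{b^2\|v\|^2}{5120\mu^2K}.$$

Take $e_0=Rv/\|v\|$. By (10), $\mathbb E\hat e=\alpha e_0$ with $\alpha\ge(1-\frac1{128K})^K\ge1/2$. Jensen's inequality now gives

$$\mathbb E\operatorname{dist}(w_K)^2\ge\frac{R^2\ell^2}{4\|v\|^2}\ge c\,\frac{\sigma^2R^2}{\mu^2K}.\qquad∎$$

### B.4 Analysis of Theorem 3.4

Here $K$ is fixed, and $o(1)$ refers to $m\to\infty$, uniformly over algorithms. Let $\Gamma$ be an $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries, drawn afresh for each sample. Take

$$B_\xi=\begin{bmatrix}\mu I_m\\b\Gamma\end{bmatrix},\qquad x^*=(\alpha,\beta),\qquad y^*=0,\qquad g_\xi=0 .$$

Draw $\alpha\sim\mathcal N(0,R^2I/(4m))$ and, independently, $\beta$ uniformly from the sphere of radius $R/2$. We enforce the bounds on $\|B_\xi\|$ and $\|z^*\|$ in Step 4. The equilibrium set is $\{x_1=\alpha,\ y=0\}$, so $\operatorname{dist}(\hat z)\ge\|\hat x_1-\alpha\|$.

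**Step 1: a more informative oracle.** For a query $(x_1,x_2,y)$, put $e=x_2-\beta$. The response is

$$\big(\mu y,\ \ b\Gamma y,\ \ -\mu x_1+\mu\alpha-b\Gamma^\top e\big).$$

Write $y=\|y\|v$ with $v$ a unit vector, chosen arbitrarily if $y=0$, and let $\Pi=I-vv^\top$. The Gaussian variables $\Gamma v$ and $\Gamma\Pi$ are independent. Hence $(\Gamma v,\ \mu\alpha-b\Gamma^\top e)$ has the same law as

$$\Big(a,\ \ v\big(\mu\langle v,\alpha\rangle-b\langle a,e\rangle\big)+\Pi\phi\Big),\qquad\phi=\mu\alpha-b\|e\|\zeta,$$

where $a,\zeta\sim\mathcal N(0,I/m)$ are independent.

We may therefore assume that each query returns

$$a,\qquad\langle x_2,\beta\rangle,\qquad\langle a,\beta\rangle,\qquad\langle v,\alpha\rangle,\qquad\phi,$$

since the original response can be simulated from these. Note that $\|e\|$ is determined by $x_2$ and $\langle x_2,\beta\rangle$, because $\|\beta\|$ is known.

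**Step 2: the noise stays large.** Condition on $\alpha$, the algorithm's seed, and all $a_t,\zeta_t$. The transcript then depends on $\beta$ only through $2K$ adaptively chosen linear measurements. Given the earlier measurements, the component of $\beta$ orthogonal to their directions is uniform on a sphere in that orthogonal complement.

So the projection of $\beta$ onto the span of all measured directions has expected squared norm at most $2K\cdot R^2/(4(m-2K))=o(1)$. Every queried $x_2$ lies in this span. Thus, with probability $1-o(1)$,

$$\|e_t\|\ge R/4\qquad\text{for all }t\le K.\tag{12}$$

**Step 3: the posterior of $\alpha$.** Now condition on $\beta$, the seed and the transcript. These determine whether (12) holds. The values $\langle v_t,\alpha\rangle$ confine $\alpha$ to an affine subspace of dimension at least $m-K$. On this subspace, each $\phi_t$ contributes the likelihood factor

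$$\exp\Big(-\frac{m\|\phi_t-\mu\alpha\|^2}{2b^2\|e_t\|^2}\Big).$$

The posterior is therefore an isotropic Gaussian on the subspace, with variance $\tau/m$ in each direction. Under (12),

$$\tau=\Big(\frac4{R^2}+\sum_{t=1}^K\frac{\mu^2}{b^2\|e_t\|^2}\Big)^{-1}\ge\tau_0:=\frac{R^2}{4+256K\mu^2/\sigma^2}.$$

Among balls of a given radius, the one centered at the mean has the largest mass under this Gaussian. So the conditional probability that $\|\hat x_1-\alpha\|^2\le\tau_0/2$ is at most $\mathbb P(\chi^2_{m-K}\le m/2)=o(1)$. Hence $\operatorname{dist}(\hat z)^2>\tau_0/2$ with probability $1-o(1)$.

**Step 4: truncation.** We use the bound $\mathbb P(\|\Gamma\|>3)\le e^{-m/2}$ (Davidson and Szarek, 2001, Theorem II.13). Condition each sample on $\|\Gamma\|\le3$. This changes probabilities by $o(1)$ and, by symmetry, keeps $\mathbb E\Gamma=0$. Now $\|B_\xi\|\le\mu+3b\le L$ and $\|B_\xi-B\|\le3b\le\sigma$.

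Also $\|x^*\|\le R$ with probability $1-o(1)$. So for large $m$, some fixed admissible $(\alpha,\beta)$ has $\operatorname{dist}(\hat z)^2>\tau_0/2$ with probability at least $1/2$. Its risk is at least $\tau_0/4$, which is the claimed lower bound.

**Step 5: same-sample SEG on this game.** By rotational invariance, $\mathbb E\Gamma\Gamma^\top$ remains a multiple of the identity after truncation, and the multiple tends to $1$. Thus $D\succeq\min(\mu^2,b^2/2)I$ for large $m$. With $\eta^2=1/(2L^2)$ and $Q_\xi$ as in §B.3,

$$\mathbb EQ_\xi^\top Q_\xi\preceq I-\frac{D}{4L^2}.$$

Iterating this contraction $K$ times gives the stated linear rate. ∎

### B.5 Auxiliary Proofs

*Proof of Lemma B.1.* For one sign, the Kullback–Leibler divergence from the fair law is at most the $\chi^2$-divergence, which equals $\Delta^2$. So $\mathrm{KL}(P_{\pm1}\|P_0)\le K\Delta^2=1/16$. By Pinsker's inequality, each of $P_{\pm1}$ is within total variation distance $1/4$ of $P_0$. It remains to sum the pointwise inequality

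$$\min\{P_1,P_{-1}\}\ge P_0-(P_0-P_1)_+-(P_0-P_{-1})_+$$

over $E$. ∎

*Proof of Lemma B.2.* Let $k$ be the least positive integer with $4^k\ge K$. Identify

$$\mathbb R^m=\bigoplus_{j=0}^k\big(\mathbb R^{K^2}\big)^{\otimes j},$$

and call the $j$-th summand level $j$. Let $\omega$ be the element $1$ of level $0$, and let $\Pi$ be the orthogonal projection onto the levels below $k$.

For a unit vector $u\in\mathbb R^{K^2}$, define $U_u\psi=u\otimes\psi$ on levels below $k$, and $U_u=0$ on level $k$. Then

$$\|U_u\|\le1,\qquad U_u^\top\omega=0,\qquad U_u^\top(v\otimes\psi)=\langle u,v\rangle\psi .$$

Draw $u$ uniformly from the $2K^2$ signed coordinate vectors, independently of $\chi$. With $r=1/(2\sqrt K)$, set

$$A_\xi=r\Pi+\chi(I-\Pi)+U_u,\qquad\text{so that}\qquad A=r\Pi+q(I-\Pi).$$

Since $0<q\le r\le1$, property 1 holds.

Among $K$ samples, all $\chi_i$ vanish with probability at least $1/2$. Independently, the $u_i$ use distinct coordinates with probability at least $1-\binom K2/K^2\ge1/2$. Suppose both events occur. Then $v=u_1+\dots+u_K$ satisfies $\langle u_i,v\rangle=1$ for all $i$, and $\|rv\|^2=1/4$. Put

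$$\delta=\sum_{j=0}^k(-rv)^{\otimes j}.$$

We have $\langle\delta,\omega\rangle=1$ and $U_{u_i}^\top\delta=-r\Pi\delta$. Since $\chi_i=0$, this gives $A_i^\top\delta=0$ for every $i$. Finally,

$$\|A^{-1}\delta\|^2=r^{-2}\sum_{j<k}4^{-j}+q^{-2}4^{-k}\le\frac{16K}3+4K\le10K.\qquad∎$$
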